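# Scalable Thompson Sampling using Exact Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) with Gaussian process (GP) models is usually scaled to large budgets by replacing the posterior with a sparse approximation. For Matérn kernels, the size of that approximation grows polynomially with the budget. We show that in fixed dimension the exact posterior can be maintained in polylogarithmic time. Our deterministic data structure inserts or deletes an observation, and evaluates the posterior mean, covariance or marginal likelihood to accuracy $\epsilon$, in worst-case time $\log^{O(d)}(n/\epsilon)$. Evaluating a posterior sample at a point has the same cost. The result covers Matérn kernels of every smoothness, and squared exponential and rational quadratic kernels. It makes no assumption on the $n$ observation locations.

As a consequence, exact batch GP-TS over $N$ candidates can be simulated in total variation in time $\tilde O(nN)$. For Matérn kernels we also remove the discretization. A Thompson sample is globally maximized in time nearly linear in the information gain $\gamma_n$, so a complete run costs $\tilde O(n\gamma_n)$.

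## 1 Introduction

Thompson sampling [1] optimizes an unknown function by evaluating the maximizers of random draws from a probabilistic model. Independent draws can be evaluated in parallel, which makes TS with GP models (GP-TS, [2]) attractive for large budgets. Three computations limit its scale. Fitting the model to $n$ observations costs $O(n^3)$, drawing a sample at $N$ points costs $O(N^3)$, and each sample must be globally maximized.

Vakili, Moss, Artemev, Dutordoir and Picheny [3] addressed the first two with sparse variational GPs [4] and decoupled sampling [5]. Their algorithm, S-GP-TS, keeps the regret order of GP-TS. For Matérn kernels it uses polynomially many inducing variables and prior features. It also needs a discretization of size $N\sim T^{2d}$ for $T$ rounds, which they identify as a remaining bottleneck.

Other scalable methods use about $\gamma_n$ inducing points or distinct queries [6–9], where $\gamma_n$ is the maximal information gain. They change the model or the policy, and their costs involve the square or a higher power of $\gamma_n$. For Matérn kernels $\gamma_n$ is polynomial in $n$, and polynomial lower bounds are known on the number of inducing points needed to approximate the posterior [10].

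Fast methods for the exact posterior need additional structure. State-space methods apply in one dimension [11]. Fast kernel summation [12] accelerates matrix products, but the resulting iterative solvers depend on the condition number. Multiresolution models [13, 14] approximate the prior by local basis functions.

The closest earlier work is by Schäfer, Sullivan and Owhadi [15]; see also [16, 17]. They derive a near-linear-time incomplete Cholesky factorization from a screening effect. Their theorem concerns Green's functions of integer-order elliptic problems and a fixed, homogeneously distributed set of points. In Bayesian optimization, points arrive sequentially and can cluster at every scale. To our knowledge, no polylogarithmic update bound, nor a near-linear static bound, has been published for Matérn regression on arbitrary designs in dimension $d\ge2$.

We make three contributions. First, we maintain the exact posterior in polylogarithmic worst-case time per operation, for every design (Theorem 1). Second, we simulate the whole trajectory of exact batch GP-TS at polylogarithmic cost per candidate point (Theorem 2). Finally, for Matérn kernels we maximize samples over the continuous domain in time $\tilde O(\gamma_n)$, and retain the regret bound of [3] (Theorems 3 and 4).

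The main step is a screening bound that does not depend on the design. A kernel built from Gaussians of width at most $s$ has short range. We prove that the *inverse* of its regularized Gram matrix has the same range up to logarithms, even when that matrix is polynomially ill conditioned.

## 2 Problem Formulation

Let $\mathcal X=[0,r]^d$ with $r\ge1$. In each round $t\le T$, the learner picks $B$ points $x_{t,b}$ and observes $y_{t,b}=f(x_{t,b})+\varepsilon_{t,b}$. The budget is $n=TB$. For a maximizer $x^*$ of $f$, the regret is

$$R(T,B;f)=\mathbb E\sum_{t=1}^T\sum_{b=1}^B\big(f(x^*)-f(x_{t,b})\big).$$

For the results on complete runs we use the assumptions of [3].

**Assumption 1.** The noise variables are i.i.d. and $R$-sub-Gaussian.

**Assumption 2.** The function $f$ is fixed, and $\|f\|_k\le\mathcal B$ in the reproducing kernel Hilbert space (RKHS) of $k$.

Our inference result needs only the following condition on the kernel.

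**Assumption 3.** The kernel satisfies $k(x,x)=1$. For every $\ell\ge1$ one can compute, in $O(\ell^2)$ operations, $O(\ell^2)$ pairs $(w,s)$ with $w>0$ and $s\ge e^{-C\ell}$ such that

$$\Big|k(x,x')-\sum_{(w,s)}w\,e^{-|x-x'|^2/(2s^2)}\Big|\le Ce^{-\ell}\qquad\text{for all }x,x'\in\mathbb R^d.$$

Appendix A verifies this for the squared exponential (SE) kernel, the rational quadratic kernel, and Matérn kernels of every smoothness $\nu>0$.

We charge unit cost for real arithmetic, comparisons, elementary functions, standard normal draws, and rounding to and operating on integers of logarithmic length. Constants $C$ depend on $d$ and $k$ and may change between lines. The notation $\tilde O$ hides polylogarithmic factors. By *exact* we mean that any accuracy $\epsilon$ is attainable at a cost polynomial in $\log(1/\epsilon)$.

## 3 Gaussian Processes and Multiscale Models

### 3.1 Exact Gaussian Process Models

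A history $\mathcal H=\{(x_l,y_l)\}$ is a collection of at most $n$ observations, with repeated locations allowed. Let $K$ be its Gram matrix, $k_x=(k(x_l,x))_l$, and $\tau>0$ the noise parameter of the model. The posterior mean and covariance are

$$\mu_{\mathcal H}(x)=k_x^\top(K+\tau I)^{-1}y,\qquad k_{\mathcal H}(x,x')=k(x,x')-k_x^\top(K+\tau I)^{-1}k_{x'}.$$

Write $\sigma_{\mathcal H}^2(x)=k_{\mathcal H}(x,x)$. The realized information gain is $\gamma(\mathcal H)=\frac12\log\det(I+K/\tau)$, and $\gamma_n$ is its maximum over histories. The RKHS of $k_{\mathcal H}$ is that of $k$, with the norm

$$\|u\|_{\mathcal H}^2=\|u\|_k^2+\tau^{-1}\sum_lu(x_l)^2\le(1+n/\tau)\|u\|_k^2.\tag{1}$$

An *exact sample* with scaling $\alpha\ge1$ is a draw $\tilde f\sim\mathrm{GP}(\mu_{\mathcal H},\alpha^2k_{\mathcal H})$. In each round, exact GP-TS evaluates the maximizers of $B$ independent exact samples.

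### 3.2 Models with Local Features

Fix an accuracy $\epsilon\in(0,1)$ and a bound $Y\ge1$ on the $|y_l|$. For a large constant $C_1$, set

$$L=2+\log\big(nrY(1+\tau^{-1})/\epsilon\big),\qquad \ell=C_1L.$$

For a width $s$ and a centre $z\in s\ell^{-1/2}\mathbb Z^d$, define

$$\varphi_{s,z}(x)=\Big(\frac2{\pi\ell}\Big)^{d/4}e^{-|x-z|^2/s^2}\,\mathbf 1\{|x-z|\le s\sqrt\ell\}.$$

**Lemma 1.** The kernel $\bar k_s(x,x')=\sum_z\varphi_{s,z}(x)\varphi_{s,z}(x')$ is uniformly within $Ce^{-\ell}$ of $e^{-|x-x'|^2/(2s^2)}$. It vanishes when $|x-x'|>2s\sqrt\ell$.

Order the Gaussians of Assumption 3 by increasing width. With $m_0=\lceil2\ell\rceil$, split each weight $w$ into the consecutive pieces

$$w2^{-m_0},\ w2^{-m_0},\ w2^{-m_0+1},\ \dots,\ w/2.\tag{2}$$

Each piece after the first equals the sum of those before it. This will make every elimination step well conditioned. Similar geometric chains are used in leverage score sampling [18].

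Call the pieces *levels*. There are $J=O(\ell^3)$ levels, with widths $s_1\le\dots\le s_J$ and weights $w_j$ summing to at most $2$. Level $j$ has its own feature vector $\phi_j(x)=\sqrt{w_j}\,(\varphi_{s_j,z}(x))_z$, restricted to features whose support meets $\mathcal X$. The full vector $\phi=(\phi_1,\dots,\phi_J)$ has dimension at most $e^{C\ell}$, and

$$|\phi(x)^\top\phi(x')-k(x,x')|\le Ce^{-\ell}\qquad(x,x'\in\mathcal X).\tag{3}$$

At any point, only $O(\ell^d)$ features of each level are nonzero.

### 3.3 Factorization of the Posterior

Let $\Phi_j$ have rows $\phi_j(x_l)^\top$, and put $\Phi=(\Phi_1,\dots,\Phi_J)$. Define

$$A=I+\Phi^\top\Phi/\tau,\qquad b=\Phi^\top y/\tau,\qquad M_j=\tau I+\sum_{i\le j}\Phi_i\Phi_i^\top.$$

The block Cholesky factorization $A=GG^\top$, ordered from fine to coarse, is given for $i\ge j$ by

$$S_{ij}=A_{ij}-\sum_{h<j}G_{ih}G_{jh}^\top,\qquad P_j=S_{jj}^{-1/2},\qquad G_{ij}=S_{ij}P_j.$$

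Put $\psi(x)=G^{-1}\phi(x)$ and $\beta=G^{-1}b$. The feature model has posterior mean $\psi(x)^\top\beta$ and posterior covariance $\psi(x)^\top\psi(x')$. Forward substitution gives $\psi_j=P_ju_j$, where $u_j=\phi_j-\sum_{h<j}G_{jh}\psi_h$. Appendix A derives the identities

$$S_{ij}=\delta_{ij}I+\Phi_i^\top M_{j-1}^{-1}\Phi_j,\qquad u_j(x)=\phi_j(x)-\Phi_j^\top M_{j-1}^{-1}\sum_{h<j}\Phi_h\phi_h(x).\tag{4}$$

## 4 Thompson Sampling using Exact Gaussian Process Models (E-GP-TS)

The algorithm maintains a truncated version of this factorization. For a large constant $C_2$, set

$$\lambda=C_2J\ell,\qquad \rho=(3+\lambda)\sqrt\ell,\qquad q=\lceil3\lambda\rceil.$$

Let $p$ be the degree-$q$ Taylor polynomial of $u^{-1/2}$ at $3/2$. We use two truncations.

- For a block with rows in level $i$ and columns in level $j\le i$, the operation $[\,\cdot\,]$ zeroes every entry $(z,z')$ with $|z-z'|>\rho s_i$.
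- For a vector in level $j$, the operation $[\,\cdot\,]_x$ zeroes every entry $z$ with $|z-x|>\rho s_j$.

The stored state is

$$\begin{aligned}
V_{ij}&=A_{ij}-\sum_{h<j}\hat G_{ih}\hat G_{jh}^\top,&\hat S_{ij}&=[V_{ij}],&\hat P_j&=p(\hat S_{jj}),&\hat G_{ij}&=\hat S_{ij}\hat P_j,\\
v_j&=b_j-\sum_{h<j}\hat G_{jh}\hat\beta_h,&\hat\beta_j&=\hat P_jv_j.
\end{aligned}\tag{5}$$

After an insertion or deletion, we recompute the entries of (5) that can have changed. The state is a function of the current data alone, so truncation errors do not accumulate over time.

A query at $x$ computes, for $j=1,\dots,J$,

$$\hat\psi_j(x)=\hat P_j\Big[\phi_j(x)-\sum_{h<j}\hat G_{jh}\hat\psi_h(x)\Big]_x,\tag{6}$$

and returns $\hat\psi(x)$ and $\hat\mu(x)=\hat\psi(x)^\top\hat\beta$. The sampling rule is

$$\hat f(x)=\hat\mu(x)+\alpha\,\hat\psi(x)^\top\zeta,\qquad\zeta\sim\mathcal N(0,I).\tag{7}$$

Each coordinate of $\zeta$ is drawn when first needed and then remembered. E-GP-TS maximizes $B$ independent copies of (7) per round. It does so either over a given discretization or by the continuous search of Section 5.3.

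## 5 Analysis of E-GP-TS

We first show that the truncations discard almost nothing, and then bound the costs of inference and optimization. The proofs are in Appendix B.

### 5.1 Screening for Arbitrary Designs

**Proposition 1.** For every history and every level $j\ge1$,

$$\big|(M_j^{-1})_{ll'}\big|\le\frac2\tau\exp\Big(-\frac{|x_l-x_{l'}|}{s_j\sqrt\ell}\Big)\qquad\text{and}\qquad I\preceq S_{jj}\preceq2I.$$

The classical bound for inverses of banded matrices [19] multiplies the range by the square root of the condition number. That factor can be of order $\sqrt{n/\tau}$ here. We instead use the exponential conjugation of Combes and Thomas [20]. For Gaussian kernels, the symmetric part of the conjugated matrix remains positive semidefinite up to a negligible error, whatever the locations.

### 5.2 Cost of Exact Inference and Sampling

**Theorem 1.** Under Assumption 3, the state (5) can be maintained deterministically under arbitrary insertions and deletions, with at most $n$ observations present. Each update and each query (6) takes $CL^{O(d)}$ operations in the worst case. The memory is $CnL^{O(d)}$. Whenever all $|y_l|\le Y$,

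$$|\hat\mu(x)-\mu_{\mathcal H}(x)|\le\epsilon,\qquad|\hat\psi(x)^\top\hat\psi(x')-k_{\mathcal H}(x,x')|\le\epsilon\qquad(x,x'\in\mathcal X).$$

The information gain and the log marginal likelihood can be maintained to accuracy $\epsilon$ at the same cost.

The noise parameter and the domain size enter only through $L$. Rescaling the domain therefore shows that short lengthscales also have only a logarithmic effect. Inserting the data one point at a time gives a near-linear-time algorithm for ordinary GP regression.

**Theorem 2.** Suppose that Assumptions 1 and 3 hold and $|f|\le\mathcal B$. Consider exact GP-TS with any scalings $\alpha_t\ge1$ and discretizations $D_t$ of at most $N$ points. Suppose that $1-k(x,x')\ge\theta$ for distinct points of each $D_t$, where $\theta\in(0,1]$.

For every $\delta\in(0,1)$, E-GP-TS can be run so that the law of its entire trajectory is within total variation distance $\delta$ of that of exact GP-TS. Its total cost is at most

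$$C\,TBN\log^{O(d)}\Big(\frac{3TBNr(1+\mathcal B+R)(1+\tau^{-1})}{\theta\delta}\Big).$$

For regular grids and the three kernel families above, $\log(1/\theta)=O(\log N)$. The regrets of the two algorithms differ by at most $2\mathcal Bn\delta$, so every regret bound for exact GP-TS on these discretizations transfers.

### 5.3 Application to Matérn Kernels on a Continuous Domain

In this subsection $k$ is a Matérn kernel with $\nu>0$, the domain is $[0,1]^d$, and constants may also depend on $\tau$.

We maximize (7) by branch and bound over dyadic cubes, using a polynomial interpolant on each cube. This follows optimistic optimization [21], which Grill, Valko and Munos [22] analyzed for Brownian motion. The new ingredient is that, for any design, few cubes compete at each depth. There are $O(\gamma(\mathcal H))$ densely observed cubes. Elsewhere, the remaining posterior randomness breaks near-ties.

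**Theorem 3.** Let $a,\alpha\ge1$ and $\delta\in(0,1)$. With the state (5) kept at accuracy $\epsilon=(\delta/(3nYa\alpha))^C$, a point $\hat x$ can be drawn in at most

$$C\,(1+\gamma(\mathcal H))\,a^{d/\nu}\log^C(3nYa\alpha/\delta)$$

operations, with the following guarantee. If $|y_l|\le Y$ and $\|\mu_{\mathcal H}\|_k\le a\alpha$, then $\hat x$ can be coupled with an exact sample $\tilde f$ so that, with probability at least $1-\delta$,

$$\tilde f(\hat x)\ge\max_{\mathcal X}\tilde f-\delta\qquad\text{and}\qquad\big|\hat x-\operatorname{argmax}_{\mathcal X}\tilde f\big|\le\delta.$$

With a scaling of the order used in [2, 3], the norm condition holds with $a=2$ with high probability. This gives a guarantee for the whole run, in which $\mathcal B$ and $R$ are treated as constants.

**Theorem 4.** Under Assumptions 1 and 2, let $n=TB\ge2$ and

$$\alpha=1+\mathcal B+R\sqrt{2(\gamma_n+\log n)/\tau}.$$

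E-GP-TS with the search of Theorem 3 takes $\tilde O(n\gamma_n)$ operations in the worst case and satisfies

$$R(T,B;f)=O\Big(B\sqrt{\gamma_T\gamma_{TB}\,T\log(TB)}\Big).$$

This is the regret order of [3], with $\log(TB)$ in place of $\log T$. An upper bound on $\gamma_n$ may be used in $\alpha$, and it then replaces $\gamma_{TB}$ in the regret. For $\nu>1/2$, the known bound $\gamma_n=\tilde O(n^{d/(2\nu+d)})$ [23, 24] makes the total cost subquadratic in every dimension.

| Method | Posterior | Search space | Total cost |
|---|---|---|---|
| Vanilla GP-TS, as reported in [3] | exact | $N$ points | $O(BN^3T+B^3T^4)$ |
| S-GP-TS [3] | sparse | $N$ points | $O(B(M+m)NT+Bm^2T^2)$ |
| Theorem 2 | exact | $N$ points | $\tilde O(BNT)$ |
| Theorem 4 | exact | $[0,1]^d$ | $\tilde O(BT\gamma_{BT})$ |

*Table 1: Costs for Matérn kernels. The inducing-feature version of S-GP-TS assumes $\nu>d/2$ and takes $m\sim T^{d/(2\nu)}$, $M\sim T^{(2\nu+d)d/(4\nu^2)}$ and $N\sim T^{2d}$.*

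## 6 Discussion

In fixed dimension, the exact posterior can be updated and sampled at polylogarithmic cost, even when its effective dimension is polynomial. The representation has very large rank, but each observation changes only a small part of it. Since Theorem 1 does not depend on the policy, it also accelerates the evaluation of upper confidence bounds and expected improvement.

These are asymptotic results in a real-arithmetic model. The powers of the logarithms are large, and we do not claim that the stated parameters are practical. A change of kernel hyperparameters requires a rebuild, at cost $\tilde O(n)$. We also do not know whether the factor $\gamma(\mathcal H)$ in Theorem 3 is necessary for arbitrary histories.

## Appendix A: Complements on the Multiscale Model

**Verification of Assumption 3.** The SE kernel is a single Gaussian. With $u=|x-x'|$ and inverse lengthscale $\kappa$, the Matérn and rational quadratic kernels are, respectively,

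$$\frac1{\Gamma(\nu)}\int_{\mathbb R}e^{\nu v-e^v}e^{-\kappa^2u^2e^{-v}/4}\,dv\qquad\text{and}\qquad\frac1{\Gamma(\nu)}\int_{\mathbb R}e^{\nu v-e^v}e^{-\kappa^2u^2e^{v}}\,dv.$$

We use [25, Theorem 5.1]. Suppose a function is analytic in $|\operatorname{Im}v|<c$, decays uniformly there, and has absolute integral at most $I_0$ on each horizontal line. Then the trapezoidal rule with step $1/\ell$ has error at most $2I_0/(e^{2\pi c\ell}-1)$.

For $c=\pi/3$, both integrands are bounded in modulus by $\exp(\nu\operatorname{Re}v-e^{\operatorname{Re}v}/2)$, uniformly in $u$. The quadrature error is therefore $O(e^{-\ell})$. Since $e^{\nu v-e^v}\le Ce^{-\nu|v|}$ on the real line, the nodes with $|v|>\ell/\nu$ also contribute $O(e^{-\ell})$. The remaining $O(\ell^2)$ nodes give positive weights and widths at least $e^{-C\ell}$.

**Proof of Lemma 1.** By scaling, take $s=1$. Without the indicators, the sum equals

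$$e^{-|x-x'|^2/2}\Big(\frac2{\pi\ell}\Big)^{d/2}\sum_ze^{-2|z-(x+x')/2|^2}=e^{-|x-x'|^2/2}\big(1+O(e^{-\pi^2\ell/2})\big),$$

by Poisson summation. In every term removed by the indicators, one exponential factor is below $e^{-\ell}$. The normalized sum of the other factor is at most $C$. The claim about the support is immediate. ∎

**Derivation of (4).** Let $F$ be the set of levels below $j$. Block elimination gives

$$S_{ij}=A_{ij}-A_{iF}A_{FF}^{-1}A_{Fj},\qquad u_j=\phi_j-A_{jF}A_{FF}^{-1}\phi_F.$$

The Woodbury identities read

$$M_{j-1}^{-1}=\tau^{-1}I-\tau^{-2}\Phi_FA_{FF}^{-1}\Phi_F^\top,\qquad\tau^{-1}\Phi_FA_{FF}^{-1}=M_{j-1}^{-1}\Phi_F.$$

Substituting them gives (4). The first identity applied to all levels, and Sylvester's determinant identity, also give

$$y^\top M_J^{-1}y=|y|^2/\tau-|\beta|^2,\qquad\log\det(M_J/\tau)=\sum_j\operatorname{tr}\log S_{jj}.\tag{8}$$

## Appendix B: Detailed Proofs

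We prove Proposition 1 and then Theorems 1 to 4, in that order.

### B.1 Proof of Proposition 1

**Lemma 2.** For any $n$ or fewer points and any $\xi\in\mathbb R^d$ with $|\xi|\le1/(s\sqrt\ell)$,

$$\Big(\bar k_s(x_l,x_{l'})\cosh\big(\xi\cdot(x_l-x_{l'})\big)\Big)_{l,l'}\succeq-Cne^{-\ell}I.$$

*Proof.* Take $s=1$ and let $Z\sim\mathcal N(0,I_d)$. Completing the square gives

$$e^{-|v|^2/2+\xi\cdot v}=e^{|\xi|^2/2}\,\mathbb E\cos\big(Z\cdot(v-\xi)\big).$$

Averaging over $\pm\xi$, we obtain

$$e^{-|v|^2/2}\cosh(\xi\cdot v)=e^{|\xi|^2/2}\,\mathbb E\big[\cos(Z\cdot\xi)\cos(Z\cdot v)\big].$$

For each $Z$, the matrix with entries $\cos(Z\cdot(x_l-x_{l'}))$ is positive semidefinite and has norm at most $n$. Its coefficient $\cos(Z\cdot\xi)$ is negative only if $|Z\cdot\xi|>\pi/2$. That event has probability at most $2e^{-\pi^2\ell/8}\le2e^{-\ell}$. This proves the claim with the Gaussian in place of $\bar k_1$.

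Replacing the Gaussian by $\bar k_1$ changes each entry by at most $Ce^{-\ell}$. For $|v|\le2\sqrt\ell$, this follows from Lemma 1 and $\cosh(\xi\cdot v)\le e^2$. For larger $|v|$, the kernel $\bar k_1$ vanishes and $e^{-|v|^2/2+|v|/\sqrt\ell}\le e^{2-2\ell}$. ∎

Fix $j$ and a vector $\xi$ with $|\xi|=1/(s_j\sqrt\ell)$. Let $E=\operatorname{diag}(e^{\xi\cdot x_l})$. The symmetric part of $EM_jE^{-1}$ has entries $(M_j)_{ll'}\cosh(\xi\cdot(x_l-x_{l'}))$. Lemma 2 applies to every level $i\le j$, because $s_i\le s_j$. For large $C_1$ and every real vector $v$,

$$v^\top EM_jE^{-1}v\ge(\tau-Cne^{-\ell})|v|^2\ge\tfrac\tau2|v|^2.$$

Hence $\|EM_j^{-1}E^{-1}\|\le2/\tau$. The $(l,l')$ entry of this matrix is $e^{\xi\cdot(x_l-x_{l'})}(M_j^{-1})_{ll'}$. Taking $\xi$ in the direction of $x_l-x_{l'}$ proves the first claim.

For the second, we show that $\Phi_j\Phi_j^\top\preceq M_{j-1}$. If $j$ is the first piece in (2), then $\|\Phi_j\Phi_j^\top\|\le Cn2^{-m_0}\le\tau$. Otherwise, $\Phi_j\Phi_j^\top$ equals the sum of the matrices of the earlier pieces of the same Gaussian. In both cases $\|M_{j-1}^{-1/2}\Phi_j\|\le1$, and (4) gives $I\preceq S_{jj}\preceq2I$. ∎

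### B.2 Proof of Theorem 1

**Error of the feature model.** By (3), $\|K+\tau I-M_J\|\le Cne^{-\ell}$. Both $K+\tau I$ and $M_J$ dominate $\tau I$, so their inverses differ by at most $Cne^{-\ell}/\tau^2$. The posterior means, covariances and quadratic forms in $y$ of the two models thus differ by at most

$$Cn^2Y^2(1+\tau^{-1})^2e^{-\ell}.$$

By Weyl's inequality, so do the log determinants. This bound is at most $\epsilon/4$ for large $C_1$, which we now fix.

**Discarded entries.** Put $\eta=e^{-\lambda}$. Consider an entry $(z,z')$ of $S_{ij}$ with $|z-z'|>\rho s_i$. By (4), it involves only entries $(M_{j-1}^{-1})_{ll'}$ with $x_l$ within $s_i\sqrt\ell$ of $z$ and $x_{l'}$ within $s_j\sqrt\ell$ of $z'$. Such points are at least $\lambda s_j\sqrt\ell$ apart. Proposition 1 therefore bounds the entry by $Cn^2\eta/\tau$.

The same bound holds for an entry $z$ of $u_j(x)$ with $|z-x|>\rho s_j$. In that case $x_{l'}$ lies within $2s_j\sqrt\ell$ of $x$. For $j=1$, all these entries are zero.

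Choose a sufficiently large $\Omega=e^{C\ell}$, independent of $C_2$, that bounds $J$, the number of features, $Cn^2/\tau$, and the norms of $A$, $b$ and $\phi(x)$. Since $A\succeq I$, it also bounds the norms of $G$, $S_{ij}$, $\beta$ and $\psi(x)$. Then

$$\|[S_{ij}]-S_{ij}\|\le\Omega^2\eta,\qquad|[u_j(x)]_x-u_j(x)|\le\Omega^2\eta.\tag{9}$$

**Propagation across levels.** Let $e_j$ be the largest error in norm among $\hat S_{ih},\hat P_h,\hat G_{ih},\hat\beta_h$ and $\hat\psi_h(x)$, over $h\le j$, $i\ge h$ and $x\in\mathcal X$. Set $e_0=0$.

Truncation increases an operator norm by a factor of at most $\Omega$, as comparison with the Frobenius norm shows. If $e_{j-1}\le1$, then (5) and (9) give

$$\|\hat S_{ij}-S_{ij}\|\le3\Omega^3(e_{j-1}+\eta).$$

The same bound holds for the errors of the vectors that $\hat P_j$ multiplies in (5) and (6).

Suppose this bound is at most $1/2$. By Proposition 1, the symmetric matrix $\hat S_{jj}$ then has spectrum in $[1/2,5/2]$. On this interval the Taylor series of $u^{-1/2}$ converges with ratio $2/3$, so $|p(u)-u^{-1/2}|\le C\eta$. Bounding the series term by term also shows that $S\mapsto S^{-1/2}$ is $C$-Lipschitz on such matrices. Hence

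$$\|\hat P_j-P_j\|\le C\Omega^3(e_{j-1}+\eta),\qquad e_j+\eta\le C\Omega^4(e_{j-1}+\eta).$$

Since $\eta=e^{-C_2J\ell}$, a large $C_2$ gives $(C\Omega^4)^J\eta\le\epsilon\Omega^{-5}$. By induction, the smallness conditions hold at every level, and $e_J+\eta\le\epsilon\Omega^{-5}$. The computed means and covariances are thus within $C\Omega^2(e_J+\eta)\le\epsilon/4$ of those of the feature model.

For (8), use $|\hat\beta|^2$ and $\sum_j\operatorname{tr}\big(p_1(\hat S_{jj})-p_1(1)I\big)$, where $p_1$ is the degree-$q$ Taylor polynomial of $\log$ at $3/2$. The same error bound applies. The second estimate does not involve $y$.

**Sparsity.** Put $\bar\rho=(q+1)\rho$. An entry $(z,z')$ of $\hat P_j$ vanishes when $|z-z'|>q\rho s_j$. Since $s_j\le s_i$, an entry of $\hat G_{ij}$ vanishes when $|z-z'|>\bar\rho s_i$. The centres of level $i$ have spacing $s_i/\sqrt\ell$. Every *column* of $\hat S_{ij}$, $\hat P_j$ and $\hat G_{ij}$ therefore has at most $C(\bar\rho\sqrt\ell)^d=CL^{O(d)}$ nonzero entries. Rows may be dense, and we never scan them.

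The vector $\hat\psi_j(x)$ is supported within $\bar\rho s_j$ of $x$. Evaluating (6) column by column thus costs $CL^{O(d)}$.

**Locality of an update.** Insert or delete an observation at $x$. We claim that, in level $j$, only columns and vector entries with centres within $2j\bar\rho s_j$ of $x$ can change.

We use induction on $j$. The changes to $A_{ij}$ and $b_j$ lie within $s_j\sqrt\ell$ of $x$. A changed centre $z$ of level $h<j$ lies within $2(j-1)\bar\rho s_j$ of $x$. It contributes only to columns of $V_{ij}$ and entries of $v_j$ within $\bar\rho s_j$ of $z$. So $V_{ij}$ and $v_j$ change only within $(2j-1)\bar\rho s_j$ of $x$.

Column $z'$ of $\hat P_j$ or $\hat G_{ij}$, and entry $z'$ of $\hat\beta_j$, depend only on the columns of $\hat S_{jj},\hat S_{ij}$ and the entries of $v_j$ within $q\rho s_j$ of $z'$. This proves the claim.

**Cost of an update.** At most $C(J\bar\rho\sqrt\ell)^d=CL^{O(d)}$ centres per level are affected. Process the levels in increasing order, and recompute the affected columns by sparse matrix–vector products. Entries of $\hat\beta_j$ are obtained from columns of $\hat P_j$, which is symmetric.

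The arrays $V_{ij}$ and $v_j$ are running sums, with one sparse term per observation and one per column of an earlier level. When a term changes, subtract its old value and add its new one. The sums in (8) are updated in the same way. The total cost is $CL^{O(d)}$.

Store in balanced search trees only the entries that differ from their values for the empty history. Those values are explicit, since all blocks are then zero or multiples of the identity. Each access costs $O(\ell)$. Every state can be reached by at most $n$ insertions, which gives the memory bound. ∎

### B.3 Proof of Theorem 2

**Lemma 3.** Fix a history with $|y_l|\le Y$ and a finite set $D\subset\mathcal X$. The sample (7) can be coupled with an exact sample so that

$$\mathbb E\max_D|\hat f-\tilde f|\le2\alpha|D|\sqrt\epsilon.$$

*Proof.* On $D$ both vectors are Gaussian. Their means differ by at most $\epsilon$ in each coordinate. Their covariances $\alpha^2\hat\Sigma$ and $\alpha^2\Sigma$ satisfy

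$$\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\hat\Sigma-\Sigma\|^{1/2}\le\sqrt{|D|\epsilon}.$$

Generate both vectors from the same standard normal vector, whose expected length is at most $\sqrt{|D|}$. Extend each to $\mathcal X$ using its conditional law. ∎

Take $Y=1+\mathcal B+R\sqrt{2\log(4n/\delta)}$. All observations are then bounded by $Y$ with probability at least $1-\delta/2$. Fix a history with this property.

By (1), the posterior covariance dominates the prior covariance divided by $1+n/\tau$. For distinct $x,x'\in D_t$, it follows that

$$\operatorname{Var}\big(\tilde f(x)-\tilde f(x')\big)\ge\frac{2\alpha_t^2\theta}{1+n/\tau}.$$

We bound the Gaussian density and sum over pairs. The probability that some two values of $\tilde f$ on $D_t$ are within $2\alpha_t\epsilon^{1/4}$ is at most $N^2\epsilon^{1/4}\sqrt{(1+n/\tau)/\theta}$. By Lemma 3, the coupling error exceeds $\alpha_t\epsilon^{1/4}$ with probability at most $2N\epsilon^{1/4}$. Outside these two events, the maximizers agree.

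Choose $\epsilon$ so that $3N^2\epsilon^{1/4}\sqrt{(1+n/\tau)/\theta}=\delta/(2n)$. Run both algorithms with the same noise, and couple each draw while the histories agree. A union bound shows that the trajectories differ with probability at most $\delta$. There are $n$ updates and at most $nN$ queries, so Theorem 1 gives the cost. ∎

### B.4 Proof of Theorem 3

Put $g=\tilde f/\alpha$ and $g^*=\max_{\mathcal X}g$. For a large constant $C_3$, let

$$j_*=\lceil C_3\log(3nYa\alpha/\delta)\rceil.$$

In this proof, a cube of *depth* $j$ is a closed dyadic cube of side $2^{-j}$. Let $\Pi_Q$ denote tensor-product interpolation on $Q$ at equispaced nodes, of degree $\lceil\nu\rceil$ in each variable.

**Interpolation error.** The Matérn spectral density is proportional to $(\kappa^2+|\omega|^2)^{-\nu-d/2}$. For $Q$ of depth $j$ and $x\in Q$, the functional $u\mapsto u(x)-\Pi_Qu(x)$ therefore has squared norm on the RKHS at most

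$$C\int\min(1,2^{-j}|\omega|)^{2\lceil\nu\rceil+2}(\kappa^2+|\omega|^2)^{-\nu-d/2}\,d\omega\le C2^{-2j\nu}.$$

The posterior covariance is dominated by the prior covariance. So $g(x)-\Pi_Qg(x)$ has mean at most $Ca2^{-j\nu}$ in absolute value and standard deviation at most $C2^{-j\nu}$.

The canonical metric of its centred version is at most $C(2^j|x-x'|)^{\min(\nu,1/2)}$. Dudley's entropy bound gives an expected supremum of at most $C2^{-j\nu}\sqrt{j+1}$ for that version. Apply the Borell–TIS inequality and a union bound over cubes. With probability at least $1-e^{-j_*}\ge1-\delta/4$,

$$\sup_{\mathcal X}|g|\le Ca\sqrt{j_*},\qquad\sup_Q|g-\Pi_Qg|\le Ca\sqrt{j_*}\,2^{-j\nu}\tag{10}$$

for all cubes of depth $j\le j_*$. The constants do not depend on $C_3$.

These cubes have at most $e^{Cj_*}$ nodes in total. Use Lemma 3 with $\log(1/\epsilon)$ a large multiple of $j_*$. With probability at least $1-\delta/4$, the computed function $\hat g=\hat f/\alpha$ is within $2^{-\nu j_*}$ of $g$ at all nodes. Let $\mathcal E$ be the event that both this and (10) hold.

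**The search.** Put $\Delta_j=C_4a\sqrt{j_*}\,2^{-j\nu}$ for a large constant $C_4$. Initially the cube $\mathcal X$ is active.

For each active cube $Q$ of depth $j$, form $\Pi_Q\hat g$. Bisect $Q$ a total of $\lceil\nu j_*\rceil$ times in each coordinate, always keeping a half on which this polynomial has the larger maximum. By the Tarski–Seidenberg theorem, each comparison is a fixed Boolean combination of polynomial inequalities in the coefficients and endpoints. It therefore costs $O(1)$ operations for fixed $d$ and $\nu$.

Let $x_Q$ be a corner of the final box, and set $v_Q=\Pi_Q\hat g(x_Q)$. On $\mathcal E$, the polynomial is within $\Delta_j$ of $g$ on $Q$. Its Lipschitz constant is at most $Ca\sqrt{j_*}\,2^j$, so $v_Q$ is within $\Delta_j$ of its maximum. Hence

$$\max_Qg-2\Delta_j\le v_Q\le g(x_Q)+\Delta_j.$$

Keep the active cubes with $v_Q\ge\max_{Q'}v_{Q'}-3\Delta_j$, and activate their children. By induction, on $\mathcal E$ a cube containing a maximizer of $g$ is always kept, and every kept cube satisfies

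$$g(x_Q)\ge g^*-6\Delta_j.\tag{11}$$

At depth $j_*$, return $x_Q$ for any kept cube. The output lies in a fixed grid of $e^{O(j_*)}$ points.

**Counting competing cubes.** The shift argument below is in the spirit of the isolation lemma [26].

**Lemma 4.** With probability at least $1-\delta/4$, at every depth $j\le j_*$ the number of cubes with $\max_Qg\ge g^*-6\Delta_j$ is at most

$$C\big(\gamma(\mathcal H)+j_*\big)(aj_*^2)^{d/\nu}.$$

*Proof.* Fix $j$ and put $\Delta=6\Delta_j$. Call a cube *competing* if $\max_Qg\ge g^*-\Delta$. For a large constant $C_5$, let $i$ be the largest integer with

$$2^{-i\nu}\ge C_5j_*^{3/2}\Delta.$$

Then $i\le j$ and $2^{(j-i)d}\le C(aj_*^2)^{d/\nu}$. If $i<0$, this already bounds the number of all cubes of depth $j$. Otherwise, it suffices to show that at most $C(\gamma(\mathcal H)+j_*)$ cubes of depth $i$ compete.

Divide the cubes of depth $i$ into $2^d$ classes by the parities of their coordinates, and fix one class. Translate and scale a fixed smooth bump to obtain functions $b_Q$ that equal $1$ on $Q$ and are supported inside the concentric cube of twice the side. Within the class these supports are disjoint. We claim that

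$$\Big\|\sum_Qc_Qb_Q\Big\|_k^2\le C2^{2i\nu}\sum_Qc_Q^2.\tag{12}$$

Let $u$ be the sum, regarded as a function on $\mathbb R^d$, and let $\mathcal Fu$ be its Fourier transform. For an integer $m\ge\nu+d/2$,

$$\|u\|_k^2\le C2^{i(2\nu+d)}\int|\mathcal Fu(\omega)|^2(1+4^{-i}|\omega|^2)^m\,d\omega.$$

The integral is a combination of squared $L^2$ norms of derivatives, so it is additive over disjoint supports. Each bump contributes $C2^{-id}c_Q^2$. This proves (12).

Call $Q$ *heavy* if $\sum_lb_Q(x_l)^2\ge2^{2i\nu}$, and *light* otherwise. By (12), every $u$ in the span of the heavy bumps satisfies $\sum_lu(x_l)^2\ge\|u\|_k^2/C$. By the min–max principle, $K$ has at least one eigenvalue of size at least $1/C$ per heavy cube. There are thus at most $C\gamma(\mathcal H)$ heavy cubes.

Now let $\mathcal I$ be a set of $j_*$ light cubes in the class, and define

$$u_{\mathcal I}=2\Delta\sum_{Q\in\mathcal I}b_Q,\qquad\chi=2dj_*^2.$$

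There are at most $e^\chi$ such sets. By (1), (12) and the choice of $i$, we have $\|u_{\mathcal I}\|_{\mathcal H}^2\le1/\chi$.

Let $F_{\mathcal I}$ be the set of functions whose maximum on each cube in $\mathcal I$ strictly exceeds their maximum on every cube of the class outside $\mathcal I$. The sets $F_{\mathcal I}$ are disjoint. If all cubes in $\mathcal I$ compete, then $g+u_{\mathcal I}\in F_{\mathcal I}$. The Cameron–Martin formula and Hölder's inequality give

$$\Pr(g+u_{\mathcal I}\in F_{\mathcal I})\le\Pr(g\in F_{\mathcal I})^{1-1/\chi}\,e^{(\chi-1)\|u_{\mathcal I}\|_{\mathcal H}^2/2}.$$

Let $Z$ be the number of competing light cubes. Summing over $\mathcal I$ and applying Hölder's inequality again,

$$\mathbb E\binom Z{j_*}\le e^{1/2}\sum_{\mathcal I}\Pr(g\in F_{\mathcal I})^{1-1/\chi}\le e^{3/2}<5.$$

Since $\binom{2j_*}{j_*}\ge2^{j_*}$, we obtain $\Pr(Z\ge2j_*)\le5\cdot2^{-j_*}$. A union bound over classes and depths finishes the proof for large $C_3$. ∎

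If the number of kept cubes ever exceeds the bound of Lemma 4, stop and return the origin. To evaluate that bound, use the maintained estimate of $\gamma(\mathcal H)$ plus one. This enforces the stated running time for every history. By (11), the search is not stopped when $\mathcal E$ and the event of Lemma 4 both hold. For large $C_3$ we then have $\max\tilde f-\tilde f(\hat x)\le6\alpha\Delta_{j_*}\le\delta$.

**Location of the maximizer.** Let $u$ be a coordinate function on $\mathcal X$, and put $\vartheta=1/\|u\|_{\mathcal H}$. By (1), $\vartheta\ge1/(C\sqrt n)$. Write $g=g'+Z\vartheta u$, with $Z\sim\mathcal N(0,1)$ independent of $g'$.

The function $H(z)=\max(g'+z\vartheta u)$ is $\vartheta$-Lipschitz. Gaussian integration by parts therefore gives, for $t>0$,

$$\mathbb E\big[H(Z+t)+H(Z-t)-2H(Z)\big]\le\vartheta t^2.$$

Put $\Delta=6\Delta_{j_*}$, and let $W$ be the width of $\{g\ge g^*-\Delta\}$ in this coordinate. Evaluating at the two extreme points of that set shows that the expression in brackets is at least $t\vartheta W-2\Delta$. Taking $t=\sqrt{\Delta/\vartheta}$ gives $\mathbb EW\le3\sqrt{\Delta/\vartheta}$.

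For large $C_3$, the set therefore has diameter at most $\delta$ with probability at least $1-\delta/4$. The same estimate with $\Delta\to0$ shows that the maximizer is almost surely unique. Adding the four failure probabilities proves the theorem. ∎

### B.5 Proof of Theorem 4

The regret argument follows [2, 28]. We include it because our maximization is over the continuum.

Let $\mathcal V=\sum_lk(x_l,\cdot)\otimes k(x_l,\cdot)$ and $\mathcal S=\sum_l\varepsilon_lk(x_l,\cdot)$. The self-normalized inequality of [27, Chapter 3] states that, with probability at least $1-1/n$, at all times

$$\|(\tau I+\mathcal V)^{-1/2}\mathcal S\|_k\le R\sqrt{2\gamma(\mathcal H)+2\log n}.$$

Since $\mu_{\mathcal H}-f=(\tau I+\mathcal V)^{-1}(\mathcal S-\tau f)$, this implies $\|\mu_{\mathcal H}-f\|_{\mathcal H}\le\alpha$. Consequently,

$$|\mu_{\mathcal H}-f|\le\alpha\sigma_{\mathcal H}\ \text{ on }\mathcal X,\qquad\|\mu_{\mathcal H}\|_k\le2\alpha.\tag{13}$$

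With probability at least $1-1/n$, all observations are also bounded by $Y=1+\mathcal B+R\sqrt{2\log(2n^2)}$. Histories that violate either property contribute at most $4\mathcal B$ to the regret. Apply Theorem 3 with $a=2$ and $\delta=1/(100n)$. The running time is then $\tilde O(n\gamma_n)$.

Fix a history with both properties. Let $D$ be the output grid of the search, and put

$$\bar\alpha=\alpha\sqrt{2\log(2|D|/\delta)}=O(\alpha\sqrt{\log n}).$$

Call a coupled pair $(\hat x,\tilde f)$ *good* if the conclusion of Theorem 3 holds and $|\tilde f-\mu_{\mathcal H}|\le\bar\alpha\sigma_{\mathcal H}$ on $D$. A pair is good with probability at least $1-2\delta$.

Take an independent copy $(\hat x',\tilde f')$. Let $O$ be the event that this copy is good and $\tilde f'(x^*)\ge f(x^*)$. By (13),

$$\Pr(O)\ge\Pr\big(\mathcal N(0,1)\ge1\big)-2\delta\ge1/8.$$

If the first pair is good and $O$ holds, then

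$$\begin{aligned}
f(x^*)&\le\tilde f'(\hat x')+\delta\le\tilde f(\hat x')+2\bar\alpha\sigma_{\mathcal H}(\hat x')+\delta\\
&\le\tilde f(\hat x)+2\bar\alpha\sigma_{\mathcal H}(\hat x')+2\delta\\
&\le f(\hat x)+2\bar\alpha\sigma_{\mathcal H}(\hat x)+2\bar\alpha\sigma_{\mathcal H}(\hat x')+2\delta.
\end{aligned}$$

Average over the copy conditionally on $O$, using $\mathbb E[\sigma_{\mathcal H}(\hat x')\mid O]\le8\,\mathbb E\sigma_{\mathcal H}(\hat x)$. This gives

$$\mathbb E\big[f(x^*)-f(\hat x)\mid\mathcal H\big]\le18\bar\alpha\,\mathbb E\big[\sigma_{\mathcal H}(\hat x)\mid\mathcal H\big]+(2+4\mathcal B)\delta.$$

Finally, let $\sigma_{t-1}$ be the posterior standard deviation before round $t$. By [3, Lemma 3], every batch sequence satisfies

$$\sum_{t,b}\sigma_{t-1}(x_{t,b})\le B\sqrt{\frac{2T\gamma_T}{\log(1+1/\tau)}}.$$

Since $\gamma_n\ge\frac12\log(1+n/\tau)$, we have $\alpha=O(\sqrt{\gamma_n})$. Summing over $t$ and $b$ proves the regret bound. ∎
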